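# Approximating Unsplittable Flow on a Path with Bounded Time Windows Takes Time $2^{(\log N)^{\Theta(1/\varepsilon)}}$, Unless NP ⊆ SUBEXP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Unsplittable Flow on a Path with Time Windows* (twUFP), jobs must be scheduled inside their time windows on a capacitated path, so as to maximize the scheduled weight. Grandoni, Ingala, and Uniyal [WAOA'15] gave a quasi-polynomial-time approximation scheme (QPTAS) under two assumptions: every window is at most $C=O(1)$ times as long as its job, and demands are quasi-polynomially bounded. We determine how far that result can be improved. Let $N$ be the input size, with the path given explicitly.

- Unless NP has subexponential-time algorithms, a $1+\varepsilon$ approximation needs time $2^{(\log N)^{\Omega(1/\varepsilon)}}$ for every constant $C>2$ and all small $\varepsilon$. This holds for uniform weights and quasi-polynomial demands. In particular, no QPTAS has an exponent of $\log N$ that is independent of $\varepsilon$.
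- For every constant $C$, time $2^{(\log N)^{O(1/\varepsilon)}}$ suffices, with no assumption on the demands. The algorithm also handles *bags* of alternative tasks with bounded windows, if demands within each bag differ by at most a quasi-polynomial factor.
- The problem becomes APX-hard if $C$ may be any fixed positive power of $N$, or if demands within a bag are unrestricted.

## 1 Introduction

An instance of *Unsplittable Flow on a Path* (UFP) consists of a path with a set $E$ of $m$ edges, capacities $u_e\in\mathbb N^+$, and a set $T$ of $n$ tasks. Task $i$ has a weight $w_i\in\mathbb N^+$, a demand $d_i\in\mathbb N^+$, and a subpath $P_i$, which we view as an interval of edges. For $Z\subseteq T$, write $w(Z)$ for its total weight and $d_e(Z)$ for the total demand of its tasks that use $e$. We seek a set $Z$ of maximum weight with $d_e(Z)\le u_e$ for all $e$.

Bansal et al. [3] gave a QPTAS for UFP with quasi-polynomially bounded demands, and Batra et al. [4] removed that restriction. Grandoni, Mömke, and Wiese [11] eventually obtained a PTAS.

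In *UFP with Bags* (bagUFP) [5], the tasks are partitioned into bags. A solution must also be *bag-feasible*, meaning that it has at most one task from each bag. The *window* of a bag is the shortest interval containing all its tasks. In *UFP with Time Windows* (twUFP), each bag is a *job* with one weight, one demand, and a processing time $\tau$. Its tasks are all the intervals of $\tau$ edges in its window. We use three parameters:

- the *window ratio* $C$, the largest ratio between the length of a window and the length of one of its tasks;
- the *spread* $\rho$, the largest ratio between two demands in the same bag, so that $\rho=1$ for twUFP;
- the *size* $N$ of the instance, with edges and tasks listed explicitly and numbers written in binary.

Grandoni, Ingala, and Uniyal [10] gave an $O(\log n/\log\log n)$ approximation for bagUFP. They also gave a QPTAS for twUFP with quasi-polynomial demands under the *Bounded Time-Window Assumption* (BTWA) $C=O(1)$. They point out two limits of their technique. It does not appear to combine with the method of [4] for large demands [10, footnote 5]. It also does not appear to handle bags whose tasks differ in weight or demand [10, Remark 1].

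On the negative side, bagUFP is APX-hard [14]. Armbruster et al. [1] proved that twUFP is APX-hard too, using windows that span the whole path. They also gave a quasi-polynomial-time $2+\varepsilon$ approximation for twUFP with resource augmentation.

### 1.1 Our Contribution

Given the history of UFP, one might expect the QPTAS of [10] to lead to a PTAS. We show that even a running time such as $2^{O_\varepsilon(\log^{100}N)}$ is out of reach (see Section 2). Let $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{n^\gamma})$. The assumption $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ is implied by the Exponential Time Hypothesis. All algorithms in this paper are deterministic, and logarithms are binary.

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. There is a constant $\alpha>0$ such that, for all $\delta>0$ and $\varepsilon\in(0,\alpha]$, uniform-weight twUFP with window ratio at most $2+\delta$ has no $1+\varepsilon$ approximation with running time*
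$$2^{O((\log N)^{\alpha/\varepsilon})}.$$
*This holds even if all demands are at most $2^{3(\log n)^{1/\varepsilon}}$.*

The bound is optimal up to the value of $\alpha$, even for arbitrary demands (see Section 3).

**Theorem 2.** *For every $\varepsilon\in(0,1)$, there is a $1+\varepsilon$ approximation for bagUFP with running time*
$$2^{(C\varepsilon^{-1}\log N)^{O(1/\varepsilon)}\cdot\log^2(2\rho)}.$$
*In particular, twUFP under BTWA has a QPTAS for arbitrary demands.*

Theorem 2 addresses both limits noted in [10]. Weights inside a bag may be arbitrary, and we still obtain a QPTAS for polylogarithmic $C$ and quasi-polynomial $\rho$. The theorem also covers the generalized incremental knapsack problem, for which Faenza, Segev, and Zhang [8] gave a QPTAS. There $\rho=1$ and all tasks end at the last edge, so padding the path makes $C$ constant.

Neither $C$ nor $\rho$ can be left unrestricted (see Section 4).

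**Theorem 3.** *There is a constant $\alpha'>0$ such that the following hold.*

1. *For every $\gamma\in(0,1]$, uniform-weight twUFP with window ratio at most $N^\gamma$ is NP-hard to approximate within $1+\alpha'\gamma$.*
2. *For every $\delta>0$, uniform-weight bagUFP with window ratio at most $1+\delta$ and unrestricted spread is NP-hard to approximate within $1+\alpha'$. This holds even if all tasks share an edge.*

We briefly explain where the exponent $1/\varepsilon$ comes from. A job with two feasible positions carries one bit between them. Under BTWA it can only cover a distance comparable to its own length. Still, by using all length scales, one place on the path can be linked to $\Theta(\log N)$ others. Moreover, jobs whose demands are distinct powers of two can share a place without interfering. Chains of $H$ jobs can therefore distribute bits to $(\log N)^{\Omega(H)}$ places. Breaking a chain costs one job in $H$, so a $1+\varepsilon$ approximation must preserve most chains when $H$ is a small multiple of $1/\varepsilon$.

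The algorithm reverses this argument. After deleting an $O(\varepsilon)$ fraction of the optimum, all dependencies that start at a given place reach only $(\log N)^{O(1/\varepsilon)}$ intervals. This gives separators that we can enumerate. The main difficulty is that the dependencies change with the demand scale, and there may be polynomially many scales. We handle this with two shifting arguments, one within each scale and one across scales.

## 2 A Lower Bound for the Bounded Time-Window Case

In this section we prove Theorem 1. Spieksma [14] already used jobs with two positions to encode truth values. Our exponentially growing capacities resemble the integrality gap example in [6], and capacities that divide the path into compartments also appear in [1].

We start from the following form of the PCP theorem.

**Lemma 1.** *There is a constant $\eta\in(0,1)$ for which the following problem is NP-hard. The input is a CNF formula with $\nu$ clauses of at most three literals, in which each variable has exactly one negative occurrence. One must distinguish satisfiable formulas from those in which every assignment violates at least $\eta\nu$ clauses.*

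*Proof.* Feige [9] shows that it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a constant fraction of the clauses, for 3CNF formulas with five occurrences per variable. Replace each variable by five copies, one per occurrence, and join them by a cycle of five implications. This multiplies the number of clauses by four and preserves satisfiability. An assignment violating $s$ new clauses yields one violating at most $5s$ original clauses.

Each copy occurs three times, and with both signs. Negating it if necessary leaves exactly one negative occurrence. □

Fix such a formula and an integer $H\ge2$. Number the occurrences of literals $1,\dots,q$, where $q\le3\nu$. Do so in such a way that the occurrences of each variable are consecutive and the negative one comes last. Take a complete $b$-ary tree of depth $H$, where $b=\lceil\nu^{1/H}\rceil$, and assign the clauses to distinct leaves.

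**The path.** Each tree vertex $x$ has a *site*, consisting of consecutive edges $x_0,x_1,\dots,x_{\ell_x}$. We choose the lengths $\ell_x>q$ later. The capacity of $x_k$ is $2^{\min\{k,q\}+1}-1$, with two exceptions.

- Suppose $x$ is the root, $k$ is a negative occurrence, and $p$ is the first occurrence of the same variable. Then $x_k$ has capacity $2^k+2^p-1$, which is at most the default value.
- Suppose $x$ is the leaf of a clause. Then $x_1,\dots,x_{\ell_x}$ have capacity $\left(\sum_k2^k\right)-1$, where $k$ ranges over the occurrences in that clause.

Every edge $x_0$ has capacity $1$. The *block* of $x$ consists, from left to right, of the blocks of its children numbered $b,b-1,\dots,1$, followed by the site of $x$. The whole path is the block of the root.

**The jobs.** Consider an occurrence $k$ and a non-root vertex $y$ on the tree path from the root to the clause of $k$. Let $x$ be the parent of $y$. We create a job $(k,y)$ with weight $1$, demand $2^k$, and processing time $\tau=\ell_y-k+1$. Its window runs from $y_k$ to $x_{\ell_y}$. There are $Hq$ jobs in total.

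We say that the job is *down* if it occupies $y_k,\dots,y_{\ell_y}$, and *up* if it occupies $x_k,\dots,x_{\ell_y}$. If $G_y$ edges lie strictly between the sites of $y$ and $x$, then its window has length
$$\tau+G_y+\ell_y+1=2\tau+G_y+k.\tag{1}$$

Call the lengths *admissible* if, for every child $y$ of every vertex $x$, we have $\ell_y\le\ell_x$, and $\ell_z\le\ell_y-q$ for all $z$ whose site lies between those of $y$ and $x$.

**Lemma 2.** *Suppose the lengths are admissible. If the formula is satisfiable, then all $Hq$ jobs can be scheduled. If every assignment violates at least $\eta\nu$ clauses, then at most $(1-\frac{\eta}{3H})Hq$ jobs can be scheduled.*

*Proof.* We first show that a scheduled job $(k,y)$ is up or down. Its demand is at least $2$, so it avoids the first edge of every site and lies within a single site. The sites between $y$ and its parent $x$ are too short. In the site of $y$, the window leaves only the down position. In the site of $x$, the edges before $x_k$ have capacity less than $2^k$, which leaves only the up position.

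Given a satisfying assignment, put all jobs of true occurrences up and all other jobs down. Each site then hosts at most one job per occurrence, and jobs of occurrence $k$ use only edges of index at least $k$. Hence all default capacities are respected.

Consider an exceptional edge $x_k$ of the root. Either occurrence $k$ is absent from the root, or occurrences $p,\dots,k-1$ all are. In both cases the load is at most $2^k+2^p-2$. At the leaf of a clause, at least one occurrence is absent. So the schedule is feasible.

Conversely, consider a feasible schedule. Call an occurrence *present* if one of its jobs lies in the site of the root. A negative occurrence $k$ and a positive occurrence of the same variable cannot both be present, since they would put load at least $2^k+2^p$ on $x_k$. Set a variable to false exactly when its negative occurrence is present. Then all present occurrences are true.

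Take a violated clause, and suppose that all jobs of its occurrences are scheduled. For each such occurrence $k$, the job next to the root is down. If $(k,y)$ is down and $(k,z)$ is the next job, then $(k,z)$ cannot be up, because $y_k$ has capacity $2^{k+1}-1$. So all these jobs are down, and they overload the last edge of the leaf. It follows that each violated clause has an unscheduled job of its own. At least $\eta\nu\ge\eta q/3$ jobs are therefore unscheduled. □

By Lemma 2, a $1+\varepsilon$ approximation with $\varepsilon\le\eta/(3H)$ distinguishes the two cases of Lemma 1.

*Proof (of Theorem 1).* Let $\lambda=\max\{5,\lceil5/\delta\rceil\}$. If $y$ is the $i$-th child of its parent and has height $h$, set
$$\ell_y=q\lambda^{bh+i}.$$
Here leaves have height $0$, and we take $i=1$ for the root. A site between $y$ and its parent has $\ell_z\le\ell_y/\lambda\le\ell_y-q$, so the lengths are admissible.

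The lengths of the children of $x$ sum to at most $\ell_x/(\lambda-1)$. By induction, the block of $x$ has at most $\ell_x+1+2\ell_x/(\lambda-1)\le2\ell_x$ edges. Hence $G_y\le2\ell_y/(\lambda-1)$. We also have $k\le\ell_y/\lambda$ and $\tau\ge(1-1/\lambda)\ell_y$. By (1), the window ratio is at most
$$2+\frac{3\lambda}{(\lambda-1)^2}\le2+\frac5\lambda\le2+\delta.$$

The path has $m\le2q\lambda^{bH+1}$ edges. For fixed $H$ and $\delta$, both $N$ and the construction time are therefore $2^{O(\nu^{1/H})}$. A job next to the root has at least $2^b$ tasks, so $\nu\le b^H\le(\log n)^H$. All demands are thus at most $2^{3(\log n)^H}$.

Since $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, there is $\gamma\in(0,1]$ such that the problem of Lemma 1 cannot be solved in time $2^{O(\nu^\gamma)}$. Put $\alpha=\gamma\eta/6$. Given $\varepsilon\le\alpha$, choose $H=\lfloor\eta/(3\varepsilon)\rfloor$. Then $2\le H\le1/\varepsilon$ and $\gamma H\ge\alpha/\varepsilon\ge1$. An algorithm as in the theorem would solve the problem of Lemma 1 in time
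$$2^{O(\nu^{\alpha/(\varepsilon H)})}\le2^{O(\nu^\gamma)},$$
a contradiction. □

## 3 A QPTAS for Arbitrary Demands

In this section we prove Theorem 2. Let $opt$ be the optimal weight. We assume that $1/\varepsilon$ is an integer and at least $10$, and we put $L=C\varepsilon^{-1}\log N$. It suffices to find a solution of weight $(1-O(\varepsilon))opt$, where the hidden constant is absolute.

We discard the tasks that are infeasible on their own. We then discard those whose weight is less than $\varepsilon/n$ times the largest remaining weight. This costs at most $\varepsilon\cdot opt$.

**Dissection.** We use a binary variant of the random dissection in [10, 13]. Let $M$ be the least power of two with $M\ge m/\varepsilon$. Embed the path in a path of $2M$ edges, at a uniformly random offset in $\{0,\dots,M-1\}$, and give the new edges capacity $1$. From now on, $E$ denotes the edges of this longer path. Repeated halving gives a binary tree of intervals, which we call *nodes*. The tree has $D=O(\log(m/\varepsilon))$ levels.

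For a bag with window $W$, let $z$ be the least power of two with $z\ge|W|/\varepsilon$. If $W$ lies in a node of length $z$, we assign the bag to that node. Otherwise we discard the bag, which happens with probability at most $\varepsilon$. The algorithm tries all offsets, and we fix one that loses at most $\varepsilon\cdot opt$.

Let $K$ be the least power of two with $K\ge2C/\varepsilon$. Cut each node into $K$ equal parts, and call their last edges its *anchors*. In a node with fewer than $K$ edges, every edge is an anchor. A task assigned to a node of length $z$ has length at least $|W|/C>z/K$. It therefore contains an anchor of that node, and we fix one as the anchor of the task.

A bag has *class* $\kappa$ if its smallest demand lies in $[2^\kappa,2^{\kappa+1})$. All its demands then lie in $[2^\kappa,2^{\kappa+1}\rho)$. A *cell* $c$ is a nonempty set consisting of all tasks whose bags have a given node $A(c)$ and a given class. We order the cells by increasing class, breaking ties in a fixed way.

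**Solutions for one cell.** The next lemma combines the profile rounding of [3, 10] with a matching step, as in [1].

**Lemma 3.** *For each cell $c$, we can compute in time $2^{L^{O(1)}\log(2\rho)}$ a list $\Lambda(c)$ of bag-feasible subsets of $c$ with the following property. For every bag-feasible $Z\subseteq c$, some $Z'\in\Lambda(c)$ satisfies $w(Z')\ge(1-9\varepsilon)w(Z)$ and $d_e(Z')\le d_e(Z)$ for all $e$.*

*Proof.* The *type* of a task consists of its anchor, $\lfloor\log_{1+\varepsilon}d_i\rfloor$, and $\lfloor\log_{1+\varepsilon}w_i\rfloor$. There are $L^{O(1)}\log(2\rho)$ types in $c$. A *pattern* specifies slots for each type in one of two ways.

- It names fewer than $1/\varepsilon$ tasks of the type. Each gives a slot that only this task can fill.
- It names at most $1/\varepsilon^2$ intervals, with multiplicities at most $n$. Each copy gives a slot that can be filled by any task of the type contained in it.

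For every pattern, we use a bipartite matching between bags and slots to test whether all slots can be filled from distinct bags. If so, we add one such set of tasks to $\Lambda(c)$. This takes the stated time.

We now choose a pattern for $Z$. If a type has $k<1/\varepsilon$ tasks in $Z$, we name them. Otherwise, let $p=\lceil\varepsilon k\rceil\le2\varepsilon k$, and let $x(e)$ count the tasks of this type in $Z$ that use $e$.

Sort their paths by left end, cut the order into runs of $p$, and extend each path to the leftmost left end in its run. Do the same, separately, on the right. At most $1/\varepsilon^2$ distinct intervals arise. Since all paths contain the anchor, at most $x(e)+p$ extended paths use $e$.

Remove the $2p$ extended paths that reach farthest left and the $2p$ that reach farthest right. The remaining paths are our slots. There are at least $(1-8\varepsilon)k$ of them, and at most $\max\{0,x(e)-p\}\le(1-\varepsilon)x(e)$ of them use $e$.

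The set $Z$ shows that this pattern can be filled. Demands and weights within a type differ by less than a factor $1+\varepsilon$, so every filling has the required load and weight. □

**Creating slack.** We next delete a few tasks so that only few cells matter on each edge. Deleting tasks to make room for much smaller ones is an idea from [4, 12].

**Lemma 4.** *There is a feasible solution $X$ of weight $(1-O(\varepsilon))opt$ with $X\cap c\in\Lambda(c)$ for all cells $c$, together with a linear order on all cells and edges that extends the order of the cells, such that the following holds. Let $r(\cdot)\in\{1,2,\dots\}$ denote the rank in this order, and let $\mathrm{Low}(e)$ be the union of the cells $c$ with $r(c)<r(e)$. Then, for every edge $e$:*

1. *$d_e(X)+d_e(\mathrm{Low}(e))\le u_e$;*
2. *at most $\Gamma=L^{O(1)}\log(2\rho)$ cells $c$ satisfy both $r(c)>r(e)$ and $d_e(X\cap c)>0$.*

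We call the cells in the second property *critical* at $e$.

*Proof.* Take an optimal solution of the remaining instance, and group its tasks by node, anchor, and $\lfloor\log w_i\rfloor$. In each group, list the classes that occur in decreasing order. Cut this list into *batches* of $1/\varepsilon$ classes, of which only the last may be incomplete.

From each complete batch, delete a task that reaches farthest left and a task that reaches farthest right. This costs at most a $4\varepsilon$ fraction of the weight. Since the tasks of a batch share an anchor, every edge used by a complete batch is used by one of its deleted tasks.

Let $\kappa(e)$ be the largest class of a deleted task using $e$, or $-\infty$ if there is none. Put $\theta=\lceil\log(2n\rho)\rceil$. Insert $e$ into the order after the cells of class at most $\kappa(e)-\theta$ and before all other cells, breaking ties between edges arbitrarily. If $\kappa(e)=-\infty$, then $\mathrm{Low}(e)$ is empty. Otherwise its total demand is at most $n\rho\,2^{\kappa(e)-\theta+1}\le2^{\kappa(e)}$, and at least this much capacity was freed on $e$. This gives the first property.

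For the second, fix a group. A complete batch that uses $e$ contains a class that is at most $\kappa(e)$. At most one such batch also contains a larger class. Counting the incomplete batch as well, the group uses $e$ with at most $2/\varepsilon$ classes above $\kappa(e)$. It therefore contributes at most $2/\varepsilon+\theta$ critical cells. Only $O(DK\log(n/\varepsilon))$ groups can use $e$.

Finally, apply Lemma 3 to the remaining tasks of each cell. No cell increases its load on any edge, so both properties are preserved. □

The ranks and the next three lemmas belong to the analysis. The algorithm only needs the order of the cells.

**Cutting long dependencies.** A *marking* $Y$ gives each node $B$ a set of edges $Y(B)\subseteq B$. It defines a digraph on the nodes: there is an arc $B\to A$ if $A\subsetneq B$ and either $A$ is a child of $B$ or $A$ meets $Y(B)$. Let $g_Y(A)$ be the distance from the root to $A$ in this digraph. Note that $g_Y(A)$ depends only on the arcs between nodes that contain $A$.

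The following lemma is a shifting argument in the style of Baker [2]. It is related to tree-partitions of graphs with bounded degree and treewidth [7].

**Lemma 5.** *Suppose that all out-degrees are at most $\Delta$, where $\Delta\ge2$. Fix an integer $\sigma$, and delete the nodes with $g_Y\equiv\sigma\pmod{1/\varepsilon}$. Then at most $D\Delta^{1/\varepsilon}$ nodes are reachable from any remaining node.*

*Proof.* Let $A\subseteq A'$, where $A'$ is not the root. On a shortest path from the root to $A$ in the original digraph, let $B$ be the last node that strictly contains $A'$. Its successor lies in $A'$, so $B\to A'$ is also an arc. Hence
$$g_Y(A')\le g_Y(B)+1\le g_Y(A).$$
In particular, $g_Y$ grows by $0$ or $1$ along every arc.

If $A$ is reachable from $A'$ after the deletion, it follows that $g_Y(A)\le g_Y(A')+1/\varepsilon-2$. So $A$ is at distance less than $1/\varepsilon$ from $B$ in the original digraph. If $A'$ is the root, the same holds with $B=A'$. There are at most $D$ choices of $B\supseteq A'$, and each accounts for at most $\Delta^{1/\varepsilon}$ nodes. □

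For a node $B$, an anchor $a$ of $B$, and an integer $t\ge1$, let $Q(B,a,t)$ be the maximal subinterval of $B$ that contains $a$ and has only edges of rank at least $t$. It is empty if $r(a)<t$. Let $Y_t(B)$ consist of the first and last edges of these intervals, over all anchors $a$ of $B$. Write $g_t=g_{Y_t}$.

Fix a node $A$. For all nodes $A',B$ with $A\subseteq A'\subsetneq B$ and all anchors $a$ of $B$, consider the statement "$Q(B,a,t)$ is nonempty and its first edge lies in $A'$", and the same statement for the last edge. Call $t\ge2$ a *breakpoint* of $A$ if one of these statements changes its truth value between $t-1$ and $t$.

The intervals $Q(B,a,t)$ shrink as $t$ grows, so each statement changes at most twice. We obtain three facts.

- **(B1)** Every node has at most $4KD^2$ breakpoints.
- **(B2)** A breakpoint of a node is a breakpoint of all its descendants.
- **(B3)** If $g_t(A)\ne g_{t-1}(A)$, then $t$ is a breakpoint of $A$.

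We need one more marking. Let $Y_*(B)$ be the union of the sets $Y_t(B)$ over all breakpoints $t$ of $B$, and write $g_*=g_{Y_*}$. By (B1), the digraphs of $Y_*$ and of every $Y_t$ have out-degree at most $\Delta=8K^2D^3+2$.

For a residue $\sigma$ modulo $1/\varepsilon$, call a pair $(A,t)$ *blocked* if $g_t(A)\equiv\sigma$ or $g_*(A)\equiv\sigma$. Remove from $X$ the tasks of every cell $c$ for which $(A(c),r(c))$ is blocked. Each cell is affected by at most two residues, so some $\sigma$ loses at most $2\varepsilon\,w(X)$. We fix this $\sigma$ and keep the name $X$ for what remains. Both numbered properties of Lemma 4 still hold. Call a cell *occupied* if it meets $X$.

**Separators.** A *slab* of *height* $t$ is a pair $(Q,t)$, where $Q$ is a nonempty interval whose edges all have rank at least $t$. It *catches* a cell $c$ if $r(c)\ge t$ and $A(c)$ meets $Q$.

For a family $F$ of slabs, let $U(F)$ be the union of their intervals. We say that $F$ catches a cell if one of its slabs does. A caught cell $c$ *leaks* if some task of $X\cap c$ is not contained in $U(F)$.

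**Lemma 6.** *There is $S=L^{O(1/\varepsilon)}$ such that every slab $(Q,t)$ belongs to a family $F(Q,t)$ of at most $S$ slabs, all of height at least $t$, with at most $2K\Gamma S$ leaking cells.*

*Proof.* Start with $F=\{(Q,t)\}$, and process the nodes in order of non-increasing length. At the turn of $A$, choose a slab of minimum height among the current slabs that meet $A$. Call it the *source* of $A$, and denote its height by $s(A)$.

We skip $A$ if it has no source, if it lies inside its source, or if $(A,t')$ is blocked for all $t'\ge s(A)$. Otherwise $A$ is *active*. In that case, let $t(A)$ be the least $t'\ge s(A)$ for which $(A,t')$ is not blocked. For each anchor $a$ of $A$, add the slab $(Q(A,a,t(A)),t(A))$ to $F$ if its interval is nonempty. All heights in $F$ are at least $t$.

We first count the active nodes. An active node $A$ contains the first or last edge of its source. So at most $2D$ active nodes have the initial slab as their source, and we call them *starters*. Every other active node $A$ has a source added by an active node $B\supsetneq A$, its *predecessor*. Then $t(B)=s(A)\le t(A)$, and $B\to A$ is an arc for the marking $Y_{t(B)}$. Put $S_0=D\Delta^{1/\varepsilon}$.

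Call an active node *early* if $t(A)=t$, and *late* otherwise. The predecessor of an early node is early. Thus every early node is reachable from a starter in the digraph of $Y_t$, through nodes with $g_t\not\equiv\sigma$. By Lemma 5, there are at most $2DS_0$ early nodes.

We claim that $t(A)$ is a breakpoint of $A$ whenever $A$ is late. If $t(A)>s(A)$, then $(A,t(A)-1)$ is blocked and $(A,t(A))$ is not, so (B3) applies. If $t(A)=s(A)$, then $A$ has a late predecessor $B$ with $t(B)=t(A)$, and the claim follows by induction and (B2).

Consequently, each arc leaving a late predecessor is an arc for $Y_*$. Also, all active nodes have $g_*\not\equiv\sigma$. At most $2D+2DS_0\Delta$ late nodes are starters or have an early predecessor. Every other late node is reachable from one of these through late nodes. By Lemma 5, there are at most $(2D+2DS_0\Delta)S_0$ late nodes.

Each active node adds at most $K$ slabs. We can therefore choose $S=L^{O(1/\varepsilon)}$ to bound both the number of active nodes and the number of slabs.

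It remains to count leaks. Let $c$ leak, and put $A=A(c)$. Consider the earliest slab of $F$ that catches $c$. Suppose it was added at or after the turn of $A$. Then it was added by a node $B\subseteq A$. The source of $B$ is an earlier slab, meets $A$, and has no larger height, so it catches $c$ too. This is a contradiction. Hence $A$ has a source, and $s(A)\le r(c)$.

Since $c$ leaks, $A$ does not lie inside its source. Since $c$ is occupied, $(A,r(c))$ is not blocked. So $A$ is active and $t(A)\le r(c)$.

Take a task $i\in X\cap c$ with $P_i\not\subseteq U(F)$, and let $a$ be its anchor. Then $a\in P_i\subseteq A$ and $P_i\not\subseteq Q(A,a,t(A))$. If $Q(A,a,t(A))$ is empty, put $e=a$. Otherwise, $P_i$ contains one of the at most two edges of $A$ adjacent to this interval, and we let $e$ be that edge. In both cases $r(e)<t(A)\le r(c)$, so $c$ is critical at $e$.

Each active node gives at most $2K$ such edges, and hence at most $2K\Gamma$ leaking cells. □

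Some of these families are also reasonably balanced. Define
$$\mu_0=4S(1+DK\Gamma),\qquad\beta=\frac1{4S(2+DK)}.$$

**Lemma 7.** *Let $\mathcal C$ be a set of $\mu\ge\mu_0$ occupied cells. Some family $F(Q,t)$ catches at least $\beta\mu$ and at most $\mu/2$ cells of $\mathcal C$.*

*Proof.* The slab $(E,1)$ catches every cell. Among the slabs $(Q,t)$ whose family catches more than $\mu/2$ cells of $\mathcal C$, choose one of maximum height. Some slab $(Q',t')\in F(Q,t)$ catches more than $\mu/(2S)$ of these cells, and $t'\ge t$.

We cover almost all of them by slabs of height $t'+1$. If no edge of $Q'$ has rank $t'$, take $(Q',t'+1)$. Otherwise, let $e$ be the edge of rank $t'$. Take the at most two components of $Q'\setminus\{e\}$, and the singletons $\{a\}$ for all anchors $a$ with $r(a)>t'$ of nodes containing $e$. This gives at most $2+DK$ slabs of height $t'+1$.

Suppose that $c\in\mathcal C$ is caught by $(Q',t')$ but by none of the new slabs. At most one cell has rank $t'$. If $r(c)>t'$, then $A(c)$ contains $e$ and all its anchors have rank at most $t'$. As $c$ is occupied, it is critical at one of these anchors. So there are at most $1+DK\Gamma\le\mu/(4S)$ such cells.

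One of the new slabs therefore catches at least $\beta\mu$ cells of $\mathcal C$, and so does its family. Its height exceeds $t$, so that family catches at most $\mu/2$ cells of $\mathcal C$. □

**The algorithm.** The procedure $\mathrm{Solve}(T',E',u',j)$ receives tasks $T'$, edges $E'$ with nonnegative capacities $u'$, and a depth budget $j$. It returns a bag-feasible subset of $T'$ that respects $u'$ on $E'$. For $j=0$ it returns $\emptyset$. For $j>0$ it tries all choices of the following two objects.

- A family $F$ of at most $S$ pairs, each consisting of an interval and a suffix of the cell order. A pair catches the cells of its suffix whose nodes meet its interval. Every family of at most $S$ slabs can be described in this way.
- At most $\mu_0$ *fixed* cells $c$, with one member of $\Lambda(c)$ for each. We require the union $Z$ of these members to lie in $T'$.

Among the tasks of $T'$ outside the fixed cells, let $T_1$ consist of those that lie in caught cells and are contained in $U(F)$. Let $T_2$ consist of those in uncaught cells. Define
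$$\begin{aligned}
E_1&=E'\cap U(F), & u^1_e&=u'_e-d_e(Z)-d_e(T_2)&&\text{for }e\in E_1,\\
E_2&=E'\setminus U(F), & u^2_e&=u'_e-d_e(Z)&&\text{for }e\in E_2.
\end{aligned}$$
If all these capacities are nonnegative, the choice yields the candidate
$$Z\cup\mathrm{Solve}(T_1,E_1,u^1,j-1)\cup\mathrm{Solve}(T_2,E_2,u^2,j-1).$$
The procedure returns a heaviest candidate. The empty choice ensures that one exists.

Every candidate is feasible. On $E_1$ we have reserved room for all of $T_2$, and no task of $T_1$ uses $E_2$. The three parts come from disjoint sets of cells, and hence from disjoint sets of bags.

**Lemma 8.** *Let $\mathcal C$ be a set of occupied cells with $|\mathcal C|(1-\beta)^j<1$, and let $X'$ be the set of tasks of $X$ in these cells. Suppose that $X'\subseteq T'$ and*
$$d_e(X')+d_e(T'\cap\mathrm{Low}(e))\le u'_e\qquad\text{for all }e\in E'.\tag{2}$$
*Then $\mathrm{Solve}(T',E',u',j)$ returns a solution of weight at least $w(X')$.*

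*Proof.* We use induction on $j$. If $j=0$, then $\mathcal C$ is empty. If $j>0$ and $|\mathcal C|<\mu_0$, choose $F=\emptyset$ and fix all cells of $\mathcal C$, with $Z=X'$.

Otherwise, take the family $F$ from Lemma 7. Fix each leaking cell $c\in\mathcal C$, with the member $X\cap c$. There are at most $2K\Gamma S\le\mu_0$ such cells. Let $\mathcal C_1$ be the other caught cells of $\mathcal C$, and let $\mathcal C_2$ be the uncaught ones. Both sets have size at most $(1-\beta)|\mathcal C|$. The corresponding parts $X_1,X_2$ of $X'$ satisfy $X_1\subseteq T_1$ and $X_2\subseteq T_2$.

Condition (2) for the second recursive call follows by subtracting $d_e(Z)$. For the first call, let $e\in E_1$, and take a slab $(Q,t)\in F$ with $e\in Q$. If a task of an uncaught cell $c$ uses $e$, then $A(c)$ meets $Q$, so $r(c)<t\le r(e)$. Thus every task of $T_2$ that uses $e$ lies in $\mathrm{Low}(e)$. Therefore
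$$d_e(X_1)+d_e(T_1\cap\mathrm{Low}(e))+d_e(Z)+d_e(T_2)\le d_e(X')+d_e(T'\cap\mathrm{Low}(e))\le u'_e.$$
This is (2) for the first call. In particular, all new capacities are nonnegative. By induction, the candidate has weight at least $w(Z)+w(X_1)+w(X_2)=w(X')$. □

*Proof (of Theorem 2).* Call Solve on the whole remaining instance with $j=\lceil\ln(n+1)/\beta\rceil=L^{O(1/\varepsilon)}$. Condition (2) holds by Lemma 4. By Lemma 8, the output has weight at least $w(X)\ge(1-O(\varepsilon))opt$.

Each call tries at most
$$(N/\varepsilon)^{O(S)}\cdot\left(2^{L^{O(1)}\log(2\rho)}\right)^{\mu_0}=2^{L^{O(1/\varepsilon)}\log^2(2\rho)}$$
choices, and makes at most two recursive calls for each. Raising this bound to the power $O(j)$ preserves its form. □

## 4 Hardness for Long Windows and Large Spread

In this section we prove Theorem 3, with $\alpha'=\eta/9$. Both parts reuse the formula and the notation of Section 2.

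*Proof (of Theorem 3).* For the first part, let $H=\lceil2/\gamma\rceil\le3/\gamma$. If $y$ is an $i$-th child and has height $h$, set
$$\ell_y=q(b+i)(8b)^h,$$
again with $i=1$ for the root. The lengths of siblings differ by at least $q$, and a parent is at least $4b$ times as long as each child. So the lengths are admissible, and by induction the block of $x$ has at most $2\ell_x$ edges.

It follows that $G_y+k\le2b\ell_y$ and $\tau\ge\ell_y/2$. By (1), the window ratio is at most $2+4b=O(\nu^{\gamma/2})$, which is at most $N^\gamma$ for large $\nu$. The path has $O_\gamma(\nu^3)$ edges, so the reduction takes polynomial time. Since $\eta/(3H)\ge\alpha'\gamma$, the claim follows from Lemma 2.

For the second part, we use a path with edges $e_1,e_2,\dots$, made of three portions.

- The edges $e_1,\dots,e_q$ have the capacities of the root edges $x_1,\dots,x_q$.
- For $j=1,\dots,\nu$, the edge $e_{q+j}$ has capacity $s_jV_j-1$. Here $s_j\le3$ is the number of literals in clause $j$, and $V_j=4^j2^q$.
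- A further $\lceil(q+\nu)/\delta\rceil$ edges have capacity equal to the total demand of all tasks.

An occurrence $k$ in clause $j$ gives a bag of two unit-weight tasks. Its *up* task starts at $e_k$ and has demand $2^k$. Its *down* task starts at $e_{q+j}$ and has demand $V_j$. All tasks end at the last edge, so the window ratio is at most $1+\delta$.

Given a satisfying assignment, select the up tasks of true occurrences and the down tasks of the others. The first $q$ capacities are respected, as in Lemma 2. The load on $e_{q+j}$ is at most
$$2^{q+1}+2\sum_{1\le j'<j}V_{j'}+(s_j-1)V_j<s_jV_j.$$
Hence all $q$ bags can be used.

Conversely, the up tasks of a feasible solution define an assignment under which they are all true, as in Lemma 2. No clause can have all its down tasks selected. Each violated clause therefore has an unused bag. In the negative case of Lemma 1, the optimum is at most $q-\eta\nu\le(1-\eta/3)q$. □

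## References

1. A. Armbruster, F. Grandoni, E. Husić, A. Tinguely, and A. Wiese. On the approximability of unsplittable flow on a path with time windows. In *IPCO*, 2025. arXiv:2503.17802.
2. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41(1):153–180, 1994.
3. N. Bansal, A. Chakrabarti, A. Epstein, and B. Schieber. A quasi-PTAS for unsplittable flow on line graphs. In *STOC*, pages 721–729, 2006.
4. J. Batra, N. Garg, A. Kumar, T. Mömke, and A. Wiese. New approximation schemes for unsplittable flow on a path. In *SODA*, pages 47–58, 2015.
5. V. T. Chakaravarthy, A. R. Choudhury, S. Gupta, S. Roy, and Y. Sabharwal. Improved algorithms for resource allocation under varying capacity. In *ESA*, pages 222–234, 2014.
6. A. Chakrabarti, C. Chekuri, A. Gupta, and A. Kumar. Approximation algorithms for the unsplittable flow problem. *Algorithmica*, 47(1):53–78, 2007.
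7. G. Ding and B. Oporowski. Some results on tree decomposition of graphs. *J. Graph Theory*, 20(4):481–499, 1995.
8. Y. Faenza, D. Segev, and L. Zhang. Approximation algorithms for the generalized incremental knapsack problem. arXiv:2009.07248, 2020.
9. U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4):634–652, 1998.
10. F. Grandoni, S. Ingala, and S. Uniyal. Improved approximation algorithms for unsplittable flow on a path with time windows. In *WAOA*, 2015.
11. F. Grandoni, T. Mömke, and A. Wiese. A PTAS for unsplittable flow on a path. In *STOC*, pages 289–302, 2022.
12. F. Grandoni, T. Mömke, A. Wiese, and H. Zhou. To augment or not to augment: Solving unsplittable flow on a path by creating slack. In *SODA*, 2017.
13. F. Grandoni and T. Rothvoß. Pricing on paths: A PTAS for the highway problem. In *SODA*, pages 675–684, 2011.
14. F. Spieksma. On the approximability of an interval scheduling problem. *Journal of Scheduling*, 2(5):215–227, 1999.
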